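# Nonparametric regression with long memory errors: only additive memory changes the rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression in which the errors are an unknown function of a long memory (LRD) Gaussian sequence and an independent i.i.d. sequence. We show that the familiar slow rates are forced in only one case, that of *additive* errors: a Gaussian LRD sequence plus independent noise. First, we prove that in every other case some function of finitely many consecutive errors has short memory and still responds to a shift. Second, we construct an estimator of the shape function under a fixed design. It has the i.i.d. rate for all non-additive errors, however strong the memory, and the optimal LRD rate for additive errors. It uses neither the error law nor the memory parameter, and it has no bandwidth. Finally, for symmetric non-additive errors we estimate the regression function itself at the i.i.d. rate, under fixed and random designs, and a location parameter at rate $\sqrt n$.

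## 1 Introduction

Suppose that we observe
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $m$ has smoothness $s$ and the error correlations decay like $k^{-\alpha}$, $\alpha\in(0,1)$. For i.i.d. errors the optimal integrated squared error is of order $n^{-2s/(2s+1)}$ [17]. Long memory is known to have two costs. Under a fixed design the rate drops to $n^{-2s\alpha/(2s+\alpha)}$ [10, 19]. Under a random design it becomes $n^{-2s/(2s+1)}+n^{-\alpha}$, where the second term comes from the level of $m$ and does not affect its shape [9, 14, 20]. See [6] for recent data-driven procedures.

Kulik and Lorek [13] stressed that a particular model for unobserved errors can hardly be checked. They analysed the Nadaraya–Watson estimator under many nonlinear LRD models, and found that functionals of power rank one behave like linear processes. The picture is similar for fixed-design kernel estimators [7] and for M-estimators with a given score function [4, 5]: the rate is set by a Hermite rank. Bai and Taqqu [3] argued that any rank other than one is unstable. All this suggests that the Gaussian rates are the rule. The matching lower bounds, however, are proved for Gaussian errors. We show that among Gaussian subordinated errors these rates are the exception.

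The reason can be seen for $\varepsilon_i=e^{Z_i}$, with $Z$ a Gaussian LRD sequence. Over a long window, memory acts like a small random shift $\delta$ of $Z$. To first order, this moves the median of the errors by $\delta$ and their mean by $\sqrt e\,\delta$. A change in $m$ moves both equally, so the two effects can be separated. When $\varepsilon_i=Z_i$ they cannot.

To make use of this, one has to cancel all LRD terms, of which there are about $1/\alpha$. One also has to find the cancelling transformation without knowing $m$, $\alpha$ or the error law. Section 2.2 shows that cancellation is possible exactly when the errors are not additive. Sections 2.3 and 2.4 give estimators which achieve it. Together with the lower bounds of Section 2.5, this yields the following optimal squared errors.

| Problem | Additive errors | All other errors |
|---|---|---|
| Shape of $m$, fixed design | $n^{-2s\alpha/(2s+\alpha)}$ | $n^{-2s/(2s+1)}$ |
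| $m$, random design, symmetric errors | $n^{-2s/(2s+1)}+n^{-\alpha}$ | $n^{-2s/(2s+1)}$ |
| Constant $m$, symmetric errors | $n^{-\alpha}$ | $n^{-1}$ |

The rates are in probability. The second row assumes a finite error variance and $s>1/2$. The upper bounds in the other rows need no moments and no smoothness of the error law. The lower bounds in the last column assume a finite Fisher information. To our knowledge the last column is new. Hermite ranks play no role in it.

Several ingredients have precedents. The expansion in Lemma 4.1 is a version of the reduction principle [2, 8, 11]. Removing memory by a linear combination is the idea of fractional cointegration (see [16]). Our criteria are self-normalized in the manner of Anderson and Rubin [1], and they use all scales at once, as in [15].

Section 2 contains the results, Section 3 the examples and Section 4 the proofs. The letters $C$ and $c$ stand for positive constants that may change from line to line.

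## 2 Results

### 2.1 Assumptions and estimators

The following condition on the errors holds throughout.

**(E)** $\varepsilon_i=G(Z_i,\xi_i)$, where $G$ is measurable and the $\xi_i$ are i.i.d. and independent of $Z$. The sequence $Z$ is stationary Gaussian with mean 0 and variance 1. For some $\alpha\in(0,1)$, its covariance $\gamma$ and spectral density $f_Z$ satisfy
$$\gamma(k)\sim C k^{-\alpha},\qquad \sum_k|\gamma(k+1)-\gamma(k)|<\infty,\qquad f_Z(\lambda)\ge c|\lambda|^{\alpha-1}\quad(|\lambda|\le\pi).$$

Fractional Gaussian noise and invertible Gaussian FARIMA processes with long memory are admissible choices of $Z$. Since $f_Z$ is bounded below, we may write
$$Z_i=Z_i'+\sigma\eta_i, \tag{1}$$
where $\sigma>0$, $Z'$ is stationary Gaussian, and the $\eta_i$ are i.i.d. $N(0,1)$, independent of $Z'$.

We call the errors **additive** if, for some $b\ne0$, the variable $\varepsilon_0-bZ_0$ is independent of $Z_0$. Then $\varepsilon_i$ is the sum of $bZ_i$ and an independent i.i.d. sequence. We call the errors **symmetric** if the processes $(\varepsilon_i)$ and $(-\varepsilon_i)$ have the same law.

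Two kinds of predictors are used.

**(P0)** $X_i=i/n$.

**(P1)** The $X_i$ take values in $[0,1]$ and are independent of $(Z,\xi)$. The conditional density of $X_i$ given $X_1,\dots,X_{i-1}$ lies between two positive constants.

Fix $s,L>0$ and put $r=\lceil s\rceil$. Let $\Sigma$ be the set of functions $g$ on $[0,1]$ with $|g|\le L$ and $|g^{(r-1)}(x)-g^{(r-1)}(y)|\le L|x-y|^{s-r+1}$. We assume that $m\in\Sigma$, and all $O_P$ and $o_P$ statements are uniform over $m\in\Sigma$. The *level* is $\mu=\int_0^1m$ and the *shape function* is $m^*=m-\mu$. Put
$$\tau=n^{-s/(2s+1)},\qquad \tau_\alpha=n^{-s\alpha/(2s+\alpha)}.$$
The norm of $L^2[0,1]$ is $\|\cdot\|$. For a sequence $u$ we write $\|u\|_n^2=n^{-1}\sum_{i\le n}u_i^2$, and a function $g$ is identified with the sequence $g(X_i)$.

*Test functions.* Enumerate $\bigcup_{p\ge1}\mathbb Q^p$ as $\theta_1,\theta_2,\dots$. Let $p_j$ be the number of coordinates of $\theta_j$, and put $\omega_j=2^{-j-p_j}(1+|\theta_j|_1)^{-1}$. For a finitely supported real vector $w=(w_j,w_j')_j$, with Euclidean norm $|w|$, define
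$$\psi_w(y_0,y_1,\dots)=\sum_j\omega_j\big\{w_j\sin\langle\theta_j,y\rangle+w_j'\cos\langle\theta_j,y\rangle\big\}.$$
These functions form an algebra $\mathcal T$. We call $w$ *odd* if all $w_j'$ vanish. For a sequence $y$, let $\psi[y]$ be the sequence $\psi[y]_i=\psi(y_i,y_{i+1},\dots)$. Sequences of residuals are continued by zeros after time $n$. Finally, put
$$D\psi=\sum_j\partial\psi/\partial y_j,\qquad d(\psi)=\mathrm E\,(D\psi)[\varepsilon]_0 .$$
Thus $d(\psi)$ measures the response of $\mathrm E\,\psi[\varepsilon]_0$ to a shift of all errors.

*Block statistics.* For $1\le\ell\le n$ let $B=\lfloor n/\ell\rfloor$, and let $\bar u_b$ be the mean of $u_i$ over $(b-1)\ell<i\le b\ell$. With $\Delta$ the forward difference in $b$, set
$$N_\ell(u)^2=\frac1B\sum_{b\le B}\bar u_b^2,\qquad V_\ell(u)=\min_{a\in\mathbb R}N_\ell(u-a),\qquad W_\ell(u)^2=\frac1B\sum_{b\le B-r}(\Delta^r\bar u_b)^2 .$$
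So $V_\ell$ measures all the variation of the block means, and $W_\ell$ only its rough part.

*The shape estimator.* Let $\mathcal L$ be the set of powers of 2 in $[\tau^{-2},n/\log n]$, and put
$$A(g)=\max_{\ell\in\mathcal L}\ \sup_{w\ne0}\ \frac{V_\ell(\psi_w[Y-g])}{W_\ell(\psi_w[Y-g])+\tau|w|}.$$
Choose $\hat g\in\Sigma$ with $A(\hat g)\le\inf_\Sigma A+1$, and let $\widehat{m^*}=\hat g-\int\hat g$. In words, we choose a curve for which no transformation of the residuals shows a smooth trend. Since $A$ is continuous, $\hat g$ can be chosen measurably from a countable dense subset of $\Sigma$.

*The level estimator.* Let $\bar u=n^{-1}\sum_{i\le n}u_i$ and $V_*(u)=\sum_{2\le 2^j\le n}2^{-j}V_{\lfloor n/2^j\rfloor}(u)$. Given an estimator $\tilde m$ of the shape and a number $\nu>0$, put
$$A'(a)=\sup_{w\ne0\text{ odd}}\ \frac{\big|\overline{\psi_w[Y-\tilde m-a]}\big|}{V_*(\psi_w[Y-\tilde m-a])+\nu|w|}.$$
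Choose $\hat\mu\in[-L,L]$ with $A'(\hat\mu)\le\inf_{[-L,L]}A'+1$.

### 2.2 Short memory transformations

**Theorem 2.1.** *There exists $\psi\in\mathcal T$ such that*
$$d(\psi)=1\qquad\text{and}\qquad \operatorname{Var}\Big(\sum_{i=1}^n\psi[\varepsilon]_i\Big)=O(n) \tag{2}$$
*if and only if the errors are not additive.*

**Remark 2.2.** Functions of a single error are not enough. Let $\varepsilon_i=\arctan Z_i$, let $H_q$ be the Hermite polynomials, and put $c_q=\mathrm E[\psi(\varepsilon_0)H_q(Z_0)]$. Integration by parts gives $\mathrm E\psi'(\varepsilon_0)=2c_1+c_3$. If $\alpha\le1/3$, short memory forces $c_1=c_3=0$, and hence $d(\psi)=0$.

### 2.3 Fixed design

The main result is as follows.

**Theorem 2.3.** *Assume (P0). Then*
$$\|\widehat{m^*}-m^*\|+\|\widehat{m^*}-m^*\|_n=\begin{cases}O_P(\tau)&\text{if the errors are not additive,}\\ O_P(\tau_\alpha)&\text{if they are additive.}\end{cases}$$

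The estimator depends only on $s$ and $L$. In [9, 13, 14, 20] the shape function is protected from long memory by the randomness of the design. Theorem 2.3 shows that for non-additive errors this randomness is not needed.

**Remark 2.4.** The constants depend on $G$. The gain is nevertheless stable, unlike the higher ranks discussed in [3]. Let $T$ be strictly monotone and not affine. Suppose the sample of size $n$ is generated by $G_n$, where $G_n(Z_0,\xi_0)\to T(Z_0)$ in probability, however slowly. Then the rate $\tau$ still holds. This is proved at the end of Section 4.3.

### 2.4 The level and random design

**Theorem 2.5.** *Let the errors be symmetric and the predictors arbitrary. Suppose that $n^{-1/2}\le\nu\to0$ and $\|\tilde m-m^*\|_n=O_P(\nu)$. Then*
$$\hat\mu-\mu=\begin{cases}O_P(\nu)&\text{if the errors are not additive,}\\ O_P(\nu+n^{-\alpha/2})&\text{if they are additive.}\end{cases}$$

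For constant $m$ we may take $\tilde m=0$ and $\nu=n^{-1/2}$. Hence a single estimator of the centre of symmetry is $\sqrt n$-consistent for all non-additive errors and all $\alpha$.

Under (P1) we use the following $\tilde m$. Divide $[0,1]$ into $K=\lceil n^{1/(2s+1)}\rceil$ equal intervals. Let $\mathcal S$ consist of the functions with integral zero that are polynomials of degree less than $r$ on each interval. Let $\tilde m$ minimize, over $g\in\mathcal S$,
$$\sum_{i\le n/2}\big\{Y_{2i}-Y_{2i-1}-g(X_{2i})+g(X_{2i-1})\big\}^2 .$$

**Corollary 2.6.** *Let the errors be symmetric and take $\nu=\tau$.*

*(a) Assume (P0) and put $\hat m=\widehat{m^*}+\hat\mu$, with $\hat\mu$ based on $\widehat{m^*}$. For non-additive errors, $\|\hat m-m\|=O_P(\tau)$.*

*(b) Assume (P1), $s>1/2$ and $\mathrm E\varepsilon_0^2<\infty$, and put $\hat m=\tilde m+\hat\mu$. Then $\|\hat m-m\|$ is $O_P(\tau)$ for non-additive errors and $O_P(\tau+n^{-\alpha/2})$ for additive errors.*

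For $s=2$, the change of rate at $\alpha=4/5$ described in [13] therefore disappears for symmetric non-additive errors.

**Remark 2.7.** Symmetry cannot be replaced by $\mathrm E\varepsilon_0=0$. Suppose that the errors are centred, have a finite variance, and satisfy $\mathrm E[\varepsilon_0Z_0]\ne0$. Then $\beta(\delta)=\mathrm EG(Z_0+\delta,\xi_0)\sim\delta\,\mathrm E[\varepsilon_0Z_0]$ as $\delta\to0$. The function $G_\delta(z,\cdot)=G(z+\delta,\cdot)-\beta(\delta)$ also gives centred errors. By (12) below, the Kullback–Leibler divergence between the models $(m,G)$ and $(m+\beta(\delta),G_\delta)$ is $O(\delta^2n^\alpha)$. So the level cannot be estimated faster than $n^{-\alpha/2}$ uniformly in small $\delta$.

### 2.5 Lower bounds

We call $a_n$ a *lower bound* for a target if, for some $c>0$ and all large $n$, every estimator has $L^2$ error at least $ca_n$ with probability at least $c$ at some $m\in\Sigma$. The estimator may depend on the error law. Let $\mathcal I(z)$ be the Fisher information for location of the law of $G(z+\sigma\eta_0,\xi_0)$.

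**Proposition 2.8.** *Assume (P0) or (P1).*

*(a) For additive errors, $n^{-\alpha/2}$ is a lower bound for $m$, even over constant functions. Under (P0), $\tau_\alpha$ is a lower bound for $m^*$ and for $m$.*

*(b) If $\mathrm E\,\mathcal I(Z_0')<\infty$, then $\tau$ is a lower bound for $m^*$ and for $m$, and $n^{-1/2}$ is a lower bound over constant functions.*

These bounds are of the classical kind [10, 17, 19, 20]. We include a proof because our assumptions differ.

## 3 Examples

**Example 3.1 (Functionals of a Gaussian process).** The errors $\varepsilon_i=T(Z_i)$ are additive exactly when $T$ is a.e. equal to a nonconstant affine function. The functions $T=\exp$ and $T=\sinh$ are not affine, although both have Hermite rank one. For both, with $u=1/T'$,
$$\mathrm E\,\mathcal I(Z_0')=\mathrm E\{u'(Z_0)-u(Z_0)\eta_0/\sigma\}^2<\infty .$$
So $\tau$ is the exact rate for the shape. For $s=2$ and $\alpha=1/5$, the squared error under a fixed design is of order $n^{-4/5}$, against $n^{-4/21}$ for Gaussian errors. For $T=\sinh$ the errors are also symmetric.

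**Example 3.2 (Signal plus noise).** The errors $T(Z_i)+\xi_i$ are again additive exactly when $T$ is affine and nonconstant. Proposition 2.8(b) applies to every measurable $T$ if $\xi_0$ has a finite Fisher information.

**Example 3.3 (Stochastic volatility).** Additive errors are unbounded in both directions. Hence the errors $|\xi_i|^ae^{aZ_i}$, $a>0$, are not additive, whether centred or not. The errors $Z_i+\xi_ie^{Z_i}$ with standard normal $\xi_i$ are not additive either, although their conditional mean is linear in $Z_i$. On the other hand, $\log(\xi_i^2e^{2Z_i})$ is additive.

**Example 3.4 (LRD predictors).** Condition (P1) holds for i.i.d. predictors whose density is bounded away from zero and infinity. It also holds for the fractional part of a causal Gaussian moving average with long memory. Given the past innovations, such a predictor has a wrapped normal density with a fixed variance parameter.

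## 4 Proofs

We use Wiener chaos expansions, Wick products and the diagram formula, for which see [12]. The seminorms of Section 2.1 satisfy
$$2^{-r}W_\ell(u)\le V_\ell(u)\le N_\ell(u)\le\sqrt2\,\|u\|_n. \tag{3}$$
Also $|\psi_w|\le|w|$, and for any two infinite sequences $y,y'$,
$$\|\psi_w[y]-\psi_w[y']\|_n\le|w|\big(\|y-y'\|_n+2n^{-1/2}\big). \tag{4}$$
Indeed, the $j$th term contributes at most $\omega_j|w|\{|\theta_j|_1\|y-y'\|_n+2(p_j/n)^{1/2}\}$. The second summand accounts for the windows that reach beyond $n$.

### 4.1 Three lemmas

Put $Q=\lfloor1/\alpha\rfloor$. For $\psi\in\mathcal T$ depending on $p$ coordinates, let
$$\Psi(z_0,\dots,z_{p-1})=\mathrm E\,\psi\big(G(z_0,\xi_0),\dots,G(z_{p-1},\xi_{p-1})\big).$$
By (1), the covariance matrix of $\mathbf Z_i=(Z_i,\dots,Z_{i+p-1})$ is at least $\sigma^2I$. Hence $z\mapsto\mathrm E\Psi(\mathbf Z_0+z)$ is smooth, and we may define
$$c_q(\psi)=\frac{d^q}{d\delta^q}\,\mathrm E\Psi(Z_0+\delta,\dots,Z_{p-1}+\delta)\Big|_{\delta=0}.$$
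For $p=1$ this equals $\mathrm E[\Psi(Z_0)H_q(Z_0)]$.

**Lemma 4.1.** *Write*
$$\psi[\varepsilon]_i=\sum_{q=0}^Q\frac{c_q(\psi)}{q!}H_q(Z_i)+R_i(\psi).$$
*Then $\mathrm E\big(\sum_{i\le\ell}R_i(\psi)\big)^2\le Cp^C\|\psi\|_\infty^2\,\ell$, where $C$ depends only on the law of $Z$.*

*Proof.* Let $\|\psi\|_\infty\le1$. The variables $\psi[\varepsilon]_i-\Psi(\mathbf Z_i)$ are centred and uncorrelated at lags of at least $p$. They contribute at most $2p\ell$.

The component of $\Psi(\mathbf Z_i)$ in the $q$th chaos is
$$\Psi_i^{(q)}=\frac1{q!}\sum_{\mathbf j\in\{0,\dots,p-1\}^q}a_{\mathbf j}\,{:}Z_{i+j_1}\cdots Z_{i+j_q}{:}\,,\qquad a_{\mathbf j}=\partial_{j_1}\cdots\partial_{j_q}\mathrm E\Psi(\mathbf Z_0+z)\big|_{z=0}.$$
We have $\sum a_{\mathbf j}=c_q(\psi)$ and $\sigma^{2q}\sum a_{\mathbf j}^2/q!\le\mathrm E(\Psi_0^{(q)})^2\le1$.

Let $1\le q\le Q$. Then $\sum|a_{\mathbf j}|\le Cp^{Q/2}$, so it suffices to treat each sequence ${:}Z_{i+j_1}\cdots Z_{i+j_q}{:}-H_q(Z_i)$. Its covariance at lag $k$ is a sum of $2\,q!$ products minus a sum of $2\,q!$ products. Each product has $q$ factors of the form $\gamma(k+u)$ with $|u|<p$. It therefore differs from $\gamma(k)^q$ by at most $q\sum_{|u|<p}|\gamma(k+u+1)-\gamma(k+u)|$. By (E), the absolute covariances sum to at most $Cp$.

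Let $q>Q$, and let $\varrho_k\le1$ be the largest canonical correlation between $\mathbf Z_0$ and $\mathbf Z_k$. Then $\varrho_k\le\sigma^{-2}\sum_{|u|<p}|\gamma(k+u)|$. Taking tensor powers gives $|\mathrm E\Psi_0^{(q)}\Psi_k^{(q)}|\le\varrho_k^q\,\mathrm E(\Psi_0^{(q)})^2$. So the absolute covariances of $\sum_{q>Q}\Psi_i^{(q)}$ sum to at most $\sum_k\varrho_k^{Q+1}$. This is at most $Cp^{Q+1}$, because $(Q+1)\alpha>1$. ∎

In particular, for every fixed $\psi\in\mathcal T$ the block means of $\psi[\varepsilon]$ have variance $O(\ell^{-\alpha})$.

**Lemma 4.2.** *For $\psi\in\mathcal T$ and numbers $|v_i|\le1$,*
$$\mathrm P\Big(\Big|\frac1\ell\sum_{i\le\ell}v_i\{\psi[\varepsilon]_i-c_0(\psi)\}\Big|>x\Big)\le C\exp(-cx^2\ell^\alpha).$$
*The constants depend only on $p$, $\|\psi\|_\infty$ and the law of $Z$.*

*Proof.* Use (1). Given $Z'$, the summands in each residue class modulo $p$ are independent and bounded. By Hoeffding's inequality, the average deviates from its conditional mean by more than $x/2$ with probability at most $C\exp(-cx^2\ell)$.

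Next, $\mathrm E[\psi[\varepsilon]_i\mid Z']$ is a Lipschitz function of $(Z_i',\dots,Z'_{i+p-1})$, being a Gaussian convolution of the bounded function $\Psi$. So the conditional mean of the average is a $C\ell^{-1/2}$-Lipschitz function of $(Z'_1,\dots,Z'_{\ell+p-1})$. The covariance matrix of this vector has norm at most $C\ell^{1-\alpha}$. The Gaussian concentration inequality completes the proof. ∎

The next lemma says that no transformation of the true errors looks like a smooth trend.

**Lemma 4.3.** *There are constants $C$ and $\ell_1$, depending only on $r$ and the law of $Z$, with the following property. If $\ell\ge\ell_1$ and $B\ge2r$, then with probability at least $1-CB^{-\alpha}$,*
$$N_\ell\big(\psi_w[\varepsilon]-c_0(\psi_w)\big)\le C\big\{W_\ell(\psi_w[\varepsilon])+\rho_\ell|w|\big\}\qquad\text{for all }w,$$
*where $\rho_\ell$ is a random variable with $\mathrm E\rho_\ell^2\le C/\ell$.*

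*Proof.* Let $\rho_\ell^2=\sum_j\omega_j^2\{N_\ell(R(\sin\langle\theta_j,\cdot\rangle))^2+N_\ell(R(\cos\langle\theta_j,\cdot\rangle))^2\}$. Lemma 4.1 gives $\mathrm E\rho_\ell^2\le C/\ell$, and the Cauchy–Schwarz inequality gives $N_\ell(R(\psi_w))\le\rho_\ell|w|$. By (3), it remains to prove that $N_\ell\le CW_\ell$ on the span of the sequences $H_q(Z_i)$, $1\le q\le Q$.

Let $\sigma_q$ be the standard deviation of a block mean of $H_q(Z_i)$. Let $U_{q,b}$ be the $b$th block mean divided by $\sigma_q$, and put $U_b=(U_{q,b})_{q\le Q}$. We have to compare the matrices
$$M=\frac1B\sum_{b\le B}U_bU_b^{\top},\qquad M'=\frac1B\sum_{b\le B-r}(\Delta^rU_b)(\Delta^rU_b)^{\top}.$$
Different chaoses are orthogonal, so $\mathrm EM=I$ and $\mathrm EM'$ is diagonal.

The variance of $\sum_{i\le\ell}H_q(Z_i)$ is asymptotic to $C\ell^{2-q\alpha}$ if $q\alpha<1$, and to $C\ell\log\ell$ if $q\alpha=1$. Hence $\sigma_q^2\ge c\ell^{-q\alpha}$ for large $\ell$. Moreover, as $\ell\to\infty$ the covariances of $(U_{q,b})_b$ converge to those of fractional Gaussian noise with Hurst index $1-q\alpha/2\in[1/2,1)$. That process has nonsingular covariance matrices. Thus $\mathrm EM'\ge cI$ for $\ell\ge\ell_1$.

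To bound the variances of the entries, consider the covariance between $U_{q,b}U_{q',b+u}$, $|u|\le r$, and its translate by $k$ blocks. By the diagram formula, it is a sum of boundedly many complete contractions of four tensors. These tensors have the form $f=(\ell\sigma_q)^{-1}\sum_{i\in\text{block}}Z_i^{\otimes q}$ and have norm at most 1. So each term is at most 1 in absolute value.

In each term, some tensor $f$ of the first pair is joined to some tensor $f'$ of the second pair by $j\ge1$ edges. By the Cauchy–Schwarz inequality, the term is at most $\|f\otimes_jf'\|$ in absolute value. Let $q_1,q_2$ be the orders of $f,f'$. For $k>2r+2$,
$$\|f\otimes_jf'\|^2=\frac{\sum\gamma(i-l)^j\gamma(i'-l')^j\gamma(i-i')^{q_1-j}\gamma(l-l')^{q_2-j}}{\ell^4\sigma_{q_1}^2\sigma_{q_2}^2}\le C\,\frac{(k\ell)^{-2j\alpha}\ell^{-(q_1+q_2-2j)\alpha}}{\ell^{-(q_1+q_2)\alpha}}\le Ck^{-2\alpha}.$$
Here $i,i'$ run over the block of $f$ and $l,l'$ over that of $f'$. We used $(q_1-j)\alpha<1$ and $(q_2-j)\alpha<1$.

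So every entry of $M$ and $M'$ has variance $O(B^{-\alpha})$. By Chebyshev's inequality, $M\le2I$ and $M'\ge(c/2)I$ with the stated probability. ∎

### 4.2 Proof of Theorem 2.1

For additive errors, shifting $Z$ by $\delta$ has the same effect in law as shifting $\varepsilon$ by $b\delta$. Thus $c_1(\psi)=b\,d(\psi)$. By Lemma 4.1, the condition $d(\psi)=1$ makes the variance in (2) of order $n^{2-\alpha}$.

Conversely, suppose that no $\psi$ satisfies (2). By Lemma 4.1, the linear functional $d$ vanishes wherever $c_1,\dots,c_Q$ all vanish. Therefore
$$d=\sum_{q=1}^Qa_qc_q\quad\text{on }\mathcal T \tag{5}$$
for some real $a_q$. Note that $d\not\equiv0$, since $d(\sin\theta y_0)=\theta\,\mathrm E\cos\theta\varepsilon_0\neq0$ for small $\theta>0$. We show that (5) implies additivity.

For $\psi\in\mathcal T$ put
$$\Phi_\psi(x,\delta)=\mathrm E\,\psi\big(x+G(Z_0+\delta,\xi_0),\,x+G(Z_1+\delta,\xi_1),\dots\big),$$
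and identify this smooth function with its Taylor series at the origin. Let $\mathcal A$ be the closure of $\{\Phi_\psi:\psi\in\mathcal T\}$ among formal power series, under coefficientwise convergence. It is a vector space containing the constants. By (5), the continuous functional
$$\Lambda F=\partial_xF(0)-\sum_{q=1}^Qa_q\,\partial_\delta^qF(0)$$
vanishes on $\mathcal A$.

We will use a standard property of Gaussian integrals. The integral of a bounded function against the $N(z,\Gamma)$ density is smooth in $z$ and in nonsingular $\Gamma$, and it satisfies
$$\frac{\partial}{\partial\Gamma_{ij}}=\frac{\partial^2}{\partial z_i\,\partial z_j},\qquad i<j. \tag{6}$$

**A closure property.** We claim that
$$F,\tilde F\in\mathcal A\quad\Longrightarrow\quad F\tilde F\in\mathcal A\quad\text{and}\quad\partial_\delta F\,\partial_\delta\tilde F\in\mathcal A. \tag{7}$$
Let $\psi,\chi\in\mathcal T$ depend on $p$ coordinates. For $k\ge p$ put $\pi_k(y)=\psi(y_0,\dots,y_{p-1})\chi(y_k,\dots,y_{k+p-1})$, which belongs to $\mathcal T$. Every covariance between a coordinate of $\mathbf Z_0$ and one of $\mathbf Z_k$ equals $\gamma(k)(1+o(1))$. Expanding in these covariances and using (6), we get, coefficientwise,
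$$\Phi_{\pi_k}=\Phi_\psi\Phi_\chi+\gamma(k)\big\{\partial_\delta\Phi_\psi\,\partial_\delta\Phi_\chi+o(1)\big\},\qquad k\to\infty.$$
Hence $\Phi_\psi\Phi_\chi\in\mathcal A$. Subtracting this product and dividing by $\gamma(k)$ shows that $\partial_\delta\Phi_\psi\,\partial_\delta\Phi_\chi\in\mathcal A$. Now (7) follows by continuity.

**Case 1: $\partial_\delta F(0)\ne0$ for some $F\in\mathcal A$.** Normalize so that $F(0)=0$ and $\partial_\delta F(0)=1$. Let $q$ be the largest index with $a_q\ne0$. If $q\ge2$, then $\Lambda(F^q)=-q!\,a_q\ne0$, contrary to (7). So $\Lambda=(\partial_x-a_1\partial_\delta)|_0$ with $a_1\ne0$. In particular, $\Lambda$ obeys the product rule.

Suppose that $\Lambda\partial_\delta^j$ vanishes on $\mathcal A$ for all $j\le k$. For $\tilde F\in\mathcal A$, property (7) and the product rule give
$$0=\Lambda\partial_\delta^k\big(\partial_\delta F\,\partial_\delta\tilde F\big)=\partial_\delta\tilde F(0)\,\Lambda\partial_\delta^{k+1}F+\Lambda\partial_\delta^{k+1}\tilde F .$$
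The choice $\tilde F=F$ yields $\Lambda\partial_\delta^{k+1}F=0$, and then $\Lambda\partial_\delta^{k+1}\tilde F=0$ for every $\tilde F$. By induction, $\Lambda\partial_\delta^k$ vanishes on $\mathcal A$ for all $k$.

Apply this to the real and imaginary parts of $e^{\mathrm i\theta y_0}$, with $\theta$ rational. Put $g_\theta(z)=\mathrm Ee^{\mathrm i\theta G(z,\xi_0)}$ and $b=1/a_1$. We obtain
$$\mathrm E[g_\theta(Z_0)H_{k+1}(Z_0)]=\mathrm i\theta b\;\mathrm E[g_\theta(Z_0)H_k(Z_0)],\qquad k\ge0.$$
The Hermite coefficients of $e^{\mathrm i\theta bz}$ obey the same recursion, so $g_\theta(z)$ is a.e. a constant multiple of $e^{\mathrm i\theta bz}$. Thus $\mathrm E[e^{\mathrm i\theta(\varepsilon_0-bZ_0)}\mid Z_0]$ is a.s. constant for every rational $\theta$. The errors are additive.

**Case 2: $\partial_\delta F(0)=0$ for all $F\in\mathcal A$.** We show that this cannot happen.

Take $\psi\in\mathcal T$ depending on one coordinate, with $c_0(\psi)=0$, and write $c_q=c_q(\psi)$. We first prove that $c_q=0$ for all odd $q$. Suppose not. Let $q_1$ be the least odd index with $c_q\ne0$, and let $q_0\ge 1$ be the least index of any parity with $c_q\neq0$. Put $J=q_1+2$, and define the integer $e$ by $2e+1=q_1+(J-1)q_0$.

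Let $\pi_k(y)=\prod_{j=1}^J\psi(y_{jk})$. By (6) and Taylor's formula at the identity covariance matrix,
$$c_1(\pi_k)=\sum_{(e_{ij})}\ \prod_{i<j}\frac{\gamma(k(j-i))^{e_{ij}}}{e_{ij}!}\ \sum_{v=1}^J\ \prod_{j=1}^Jc_{\deg(j)+1\{j=v\}}+O(\gamma(k)^{e+1}).$$
The first sum runs over the loopless multigraphs on $\{1,\dots,J\}$ with at most $e$ edges, and $e_{ij}$ is the number of edges joining $i$ and $j$.

In each term the $J$ subscripts have an odd sum, which is at most $2e+1$. If the term is nonzero, one subscript is at least $q_1$ and the others are at least $q_0$. So the graph has exactly $e$ edges, and the product of coefficients equals $c_{q_1}c_{q_0}^{J-1}$. Such terms do occur. The numbers $q_1-1,q_0,\dots,q_0$ have an even sum and none exceeds the sum of the others, so they are the degrees of a loopless multigraph.

Since $\gamma(kj)\sim j^{-\alpha}\gamma(k)>0$, there is no cancellation, and
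$$c_1(\pi_k)\sim C\,c_{q_1}c_{q_0}^{J-1}\gamma(k)^e\ne0 .$$
This contradicts the assumption of Case 2.

It follows that every $g_\theta$ with rational $\theta$ is a.e. even. The errors are conditionally independent given $Z$, and $-Z$ has the same law as $Z$. So all elements of $\mathcal A$ are even in $\delta$, and we may take $a_q=0$ for odd $q$.

Some $g_\theta$ is nonconstant, for otherwise all the functionals $c_q$, $q\geq1$, would vanish and (5) would give $d\equiv0$. Hence we can choose $\psi$ as above with a least index $q_0\ge2$ such that $c_{q_0}\ne0$. For $\pi_k(y)=\psi(y_0)\psi(y_k)$, the same expansion gives
$$c_2(\pi_k)=2\sum_{j<q_0}\frac{\gamma(k)^j}{j!}\big(c_{j+1}^2+c_jc_{j+2}\big)+O(\gamma(k)^{q_0})\sim\frac{2c_{q_0}^2}{(q_0-1)!}\,\gamma(k)^{q_0-1}.$$
So there is $F\in\mathcal A$ with $\partial_\delta F(0)=0$ and $\partial_\delta^2F(0)=1$.

Let $q$ be the largest index with $a_q\ne0$. It is even, so $\tilde F=(\partial_\delta F)^q$ belongs to $\mathcal A$ by (7). But $\partial_x\tilde F(0)=0$ and $\tilde F(0,\delta)=\delta^q+O(\delta^{q+1})$. Hence $\Lambda\tilde F=-q!\,a_q\ne0$, a contradiction. ∎

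### 4.3 Proof of Theorem 2.3

**Step 1: the basic inequality.** Apply Lemma 4.3 to all $\ell\in\mathcal L$. The exceptional probabilities sum to $O((\log n)^{-\alpha})$, and $\mathrm E\sum_{\ell\in\mathcal L}\rho_\ell^2\le C\tau^2$. Together with (3), (4) and $\tau\ge n^{-1/2}$, this gives $A(m)=O_P(1)$. Therefore $A(\hat g)=O_P(1)$.

Fix a deterministic sequence $\ell\in\mathcal L$, to be chosen later, and put $h=\ell/n$. Let $t=m-\hat g-a$, where the constant $a$ makes the block means of $t$ sum to zero. Then $|t|\le4L$ and $V_\ell(t)=N_\ell(t)$. We regard $t$ as the infinite sequence $t_i=t(\min(i,n)/n)$.

Subtracting $a$ from all arguments of $\psi_w$ rotates each pair $(w_j,w_j')$ and leaves $|w|$ unchanged. By the bound on $A(\hat g)$ and (4), every fixed $\psi\in\mathcal T$ therefore satisfies
$$V_\ell(\psi[\varepsilon+t])\le O_P(1)\big\{W_\ell(\psi[\varepsilon+t])+\tau\big\}. \tag{8}$$

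**Step 2: smoothness of $t$.** By Taylor's formula, there are polynomials $P_b$ of degree less than $r$ such that
$$t\big((b-1+x)h\big)=P_b(x)+O(h^s)$$
whenever $|x|\le r+1$ and the argument lies in $[0,1]$. The block means of $P_b$ are values at integers of the polynomial $\ell^{-1}\sum_{j\le\ell}P_b(\cdot+j/\ell)$, which $\Delta^r$ annihilates. Hence
$$W_\ell(t)\le Ch^s. \tag{9}$$
The map from $P_b$ to this averaged polynomial is triangular, with unit diagonal and entries bounded uniformly in $\ell$. Also, a polynomial of degree less than $r$ is determined by its values at $r$ consecutive integers. So the coefficients of $P_b$ are bounded by $C\kappa_b$, where
$$\kappa_b=h^s+\max_{1\le b'\le B,\ |b'-b|<r}|\bar t_{b'}|,\qquad \frac1B\sum_{b\le B}\kappa_b^2\le C\{h^s+N_\ell(t)\}^2 .$$
In particular, $|t|\le C\kappa_b$ on $[(b-1)h,(b+1)h]\cap[0,1]$. These intervals cover $[0,1]$, so
$$\|t\|+\|t\|_n\le C\{h^s+N_\ell(t)\}. \tag{10}$$

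**Step 3: consistency.** Choose a rational $\theta>0$ such that $4L\theta\le1$ and $\varphi=\mathrm Ee^{\mathrm i\theta\varepsilon_0}$ satisfies $|\varphi|\ge1/2$. The class $\Sigma$ is equicontinuous, $h\to0$, and $\ell$ grows at least like a power of $n$. By Lemma 4.2 and a union bound, the block means of $e^{\mathrm i\theta(\varepsilon_i+t_i)}$ equal $\varphi e^{\mathrm i\theta\bar t_b}+o_P(1)$, uniformly in $b$.

Since $\max_b|\bar t_{b+1}-\bar t_b|\to0$, the right side of (8) is $o_P(1)$ for $\psi=\cos\theta y_0$ and for $\psi=\sin\theta y_0$. So the empirical variance of the numbers $e^{\mathrm i\theta\bar t_b}$ is $o_P(1)$. For $|x|,|y|\le1$ we have $|e^{\mathrm ix}-e^{\mathrm iy}|\ge|x-y|/2$, and hence $N_\ell(t)=o_P(1)$. By (10) and equicontinuity, $\|t\|_\infty=o_P(1)$.

**Step 4: the rate.** Fix $\psi\in\mathcal T$ with $d(\psi)=1$, depending on $p$ coordinates. For $i$ in block $b$ put $x_i=i/\ell-b+1\in(0,1]$. By Step 2, $t_{i+j}=P_b(x_i)+O(h^s+\kappa_b/\ell)$ for $0\le j<p$. The derivatives of $\psi$ are bounded, so
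$$\psi[\varepsilon+t]_i=\psi[\varepsilon]_i+t_i+P_b(x_i)\big\{(D\psi)[\varepsilon]_i-1\big\}+O\big(h^s+\kappa_b(\ell^{-1}+\|t\|_\infty)\big).$$
Apply Lemma 4.2 to $D\psi$ with the deterministic weights $x_i^k$, $0\le k<r$. It shows that the block means of the third term are bounded by $o_P(1)\kappa_b$, uniformly in $b$. Consequently
$$\psi[\varepsilon+t]=\psi[\varepsilon]+t+u,\qquad N_\ell(u)\le O_P(h^s)+o_P(1)N_\ell(t).$$
Insert this in (8), and use (3) and (9). We find
$$N_\ell(t)\le O_P(1)\big\{V_\ell(\psi[\varepsilon])+h^s+\tau\big\}+o_P(1)N_\ell(t).$$
The last term can be absorbed into the left side. Since $m^*-\widehat{m^*}=t-\int t$, inequality (10) gives
$$\|\widehat{m^*}-m^*\|+\|\widehat{m^*}-m^*\|_n=O_P\Big(\Big\{\operatorname{Var}\Big(\frac1\ell\sum_{i\le\ell}\psi[\varepsilon]_i\Big)\Big\}^{1/2}+\Big(\frac\ell n\Big)^s+\tau\Big).$$
For non-additive errors, take $\psi$ from Theorem 2.1 and $\ell\asymp\tau^{-2}$. All three terms are then $O(\tau)$. For additive errors, take any $\psi$ with $d(\psi)=1$, and $\ell\asymp n^{2s/(2s+\alpha)}$. The first term is $O(\ell^{-\alpha/2})$, and all three are $O(\tau_\alpha)$. ∎

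*Proof of Remark 2.4.* For $G=T$ the functionals $c_1,\dots,c_Q$ are linearly independent. Indeed, $\sum a_qc_q=0$ implies $\mathrm E[\sum a_qH_q(Z_0)\mid T(Z_0)]=0$, and $T$ is injective. By Section 4.2, $d$ is not in their span. So there are $Q+1$ functions in $\mathcal T$ on which $d,c_1,\dots,c_Q$ form an invertible matrix.

Each entry of this matrix is the expectation of a bounded continuous function of the errors times a fixed polynomial in $Z$. So the matrices for $G_n$ converge to it. For large $n$ we thus get combinations $\psi_n$ of these functions, with bounded coefficients, such that $d=1$ and $c_1=\dots=c_Q=0$ under $G_n$. The constants in Lemmas 4.1–4.3 do not depend on $G$, and one $\theta$ serves in Step 3 for all large $n$. The proof above therefore applies with $\psi_n$. ∎

### 4.4 Proof of Theorem 2.5 and Corollary 2.6

*Proof of Theorem 2.5.* By symmetry, $c_0(\psi_w)=0$ for odd $w$. Fix $j$ with $2^j\ge2r$ and let $\ell=\lfloor n/2^j\rfloor$. For large $n$ we have $B=2^j$, and fewer than $B$ observations lie outside the blocks. By Lemma 4.3 and (3), with probability at least $1-C2^{-j\alpha}$, all odd $w$ satisfy
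$$\big|\overline{\psi_w[\varepsilon]}\big|\le N_\ell(\psi_w[\varepsilon])+\frac{B|w|}n\le C2^jV_*(\psi_w[\varepsilon])+O_P(n^{-1/2})|w| .$$
By (4), uniformly in $a$ and $w$,
$$\|\psi_w[Y-\tilde m-a]-\psi_w[\varepsilon+\mu-a]\|_n\le O_P(\nu)|w| .$$
Since $j$ is arbitrary, $A'(\mu)=O_P(1)$, and hence $A'(\hat\mu)=O_P(1)$. Put $t=\mu-\hat\mu$. Every fixed odd $\psi\in\mathcal T$ then satisfies
$$\big|\overline{\psi[\varepsilon+t]}\big|\le O_P(1)\big\{V_*(\psi[\varepsilon+t])+\nu\big\}. \tag{11}$$

Suppose that the block means of $\chi[\varepsilon]$ have variance $O(\ell^{-\beta})$, where $\beta\le1$. Then
$$\mathrm EV_*(\chi[\varepsilon])+\mathrm E\big|\overline{\chi[\varepsilon]}-c_0(\chi)\big|\le C\sum_{j\ge0}2^{-j}(2^j/n)^{\beta/2}\le Cn^{-\beta/2}.$$
This applies to every $\chi\in\mathcal T$ with $\beta=\alpha$.

Take $\psi=\sin\theta y_0$, with $\theta$ as in Step 3. By the addition formula, the right side of (11) is $o_P(1)$ and the left side is $|\varphi\sin\theta t|+o_P(1)$. As $|\theta t|\le1$, we get $t=o_P(1)$.

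Now let $\psi$ be odd with $d(\psi)=1$. We have $\psi[\varepsilon+t]=\psi[\varepsilon]+t\,(D\psi)[\varepsilon]+O(t^2)$. So (11) gives
$$|t|\le O_P(n^{-\beta/2}+\nu)+o_P(1)|t|,$$
where $\beta$ is the exponent for $\psi$. With $\beta=\alpha$ this proves the claim for additive errors.

For non-additive errors take $\psi$ from Theorem 2.1. By symmetry, $-\psi(-y)$ also satisfies (2). So does the odd function $\{\psi(y)-\psi(-y)\}/2$, for which $\beta=1$. ∎

*Proof of Corollary 2.6.* Part (a) follows from Theorems 2.3 and 2.5. For part (b), it suffices to show that $\|\tilde m-m^*\|+\|\tilde m-m^*\|_n=O_P(\tau)$.

Let $\phi(x)$ be the vector of values of an orthonormal basis of $\mathcal S$. Then $|\phi(x)|^2\le CK$. Put $v_i=\phi(X_{2i})-\phi(X_{2i-1})$. By (P1) and $\int\phi=0$,
$$\mathrm E[v_iv_i^{\top}\mid X_1,\dots,X_{2i-2}]\ge cI,\qquad \mathrm E[\phi(X_i)\phi(X_i)^{\top}\mid X_1,\dots,X_{i-1}]\le CI .$$
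The averages of $v_iv_i^\top$ and of $\phi(X_i)\phi(X_i)^\top$ differ from the averages of these conditional means by averages of martingale differences. Their expected squared Frobenius norms are $O(K^2/n)$, which tends to 0 because $s>1/2$. So, with probability tending to one, all $g\in\mathcal S$ satisfy
$$\|g\|^2+\|g\|_n^2\le\frac Cn\sum_{i\le n/2}\{g(X_{2i})-g(X_{2i-1})\}^2 .$$

For $k\ne0$, $\operatorname{Cov}(\varepsilon_0,\varepsilon_k)$ is a power series in $\gamma(k)$ with summable coefficients. Such a series is Lipschitz on $[-1/2,1/2]$, so by (E) the error covariances have bounded variation. Hence the centred sequence $\zeta_i=\varepsilon_{2i}-\varepsilon_{2i-1}$ has absolutely summable covariances. If $\Pi$ is the least squares projection, it follows that $\mathrm E[|\Pi\zeta|^2\mid X]\le CK$.

Finally, choose $g_0\in\mathcal S$ with $\|m^*-g_0\|_\infty\le CK^{-s}$. For $g=\tilde m-g_0$, the right side of the last display is at most $C(K^{-2s}+|\Pi\zeta|^2/n)=O_P(\tau^2)$. ∎

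### 4.5 Proof of Proposition 2.8

Let $\Gamma$ be the covariance matrix of $(Z_1,\dots,Z_n)$. Extend $v\in\mathbb R^n$ in any way to a finitely supported sequence on $\mathbb Z$, with Fourier transform $\hat v$. Parseval's identity and the Cauchy–Schwarz inequality give
$$v^{\top}\Gamma^{-1}v=\sup_{x\ne0}\frac{(x^{\top}v)^2}{x^{\top}\Gamma x}\le C\int_{-\pi}^{\pi}\frac{|\hat v|^2}{f_Z}.$$
For every $\ell\ge1$ we have $|\lambda|^{1-\alpha}\le\ell^{\alpha-1}+\ell^{\alpha+1}\lambda^2$. So the Kullback–Leibler divergence between the laws of $(Z_i+v_i)_{i\le n}$ and $(Z_i)_{i\le n}$ is at most
$$C\Big\{\ell^{\alpha-1}\sum_iv_i^2+\ell^{\alpha+1}\sum_i(v_{i+1}-v_i)^2\Big\}. \tag{12}$$

For $v\equiv\delta$, take $\ell=n$ and let $v$ go linearly to zero over $n$ steps on each side. Then (12) is $O(\delta^2n^\alpha)$. Independent additive noise and independent predictors cannot increase the divergence. A two-point argument with $\delta\asymp n^{-\alpha/2}$ proves the first claim in (a).

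For the bounds on $m^*$, fix a nonzero smooth function $\phi_0$, supported in $(0,1)$, with integral zero. For an integer $1/h$ and a small $a>0$, consider the functions
$$m_\iota(x)=ah^s\sum_{k=1}^{1/h}\iota_k\,\phi_0(x/h-k+1),\qquad\iota\in\{0,1\}^{1/h}.$$
They belong to $\Sigma$ and satisfy $m_\iota^*=m_\iota$.

Suppose that the laws for neighbouring vertices $\iota$ are at total variation distance at most $1/2$. By Assouad's lemma [18, Theorem 2.12], every estimator of $\iota$ has expected Hamming error at least $1/(4h)$ at some vertex. There the Hamming error is at least $1/(8h)$ with probability at least $1/8$. Projecting an estimator of $m$ or $m^*$ onto $\{m_\iota\}$ shows that $h^s$ is a lower bound.

For additive errors under (P0), use (12) with $\ell=nh$. The divergence between neighbours is at most $Ca^2h^{2s}(nh)^\alpha$. By Pinsker's inequality we may take $h\asymp n^{-\alpha/(2s+\alpha)}$, which gives $h^s\asymp\tau_\alpha$.

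For (b), give the statistician $Z'$ as well. Conditionally on $Z'$ and the predictors, the responses are independent. The squared Hellinger distance between the laws under $m$ and $m'$ is therefore at most
$$C\sum_{i\le n}\mathrm E\big[(m-m')^2(X_i)\,\mathcal I(Z_i')\big].$$
For neighbouring vertices this is at most $Ca^2nh^{2s+1}$, and $h\asymp n^{-1/(2s+1)}$ gives the bound $\tau$. For two constants at distance $an^{-1/2}$ it is at most $Ca^2$, which gives the bound $n^{-1/2}$. ∎
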